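# An Asymptotically Sharp Worst Case Rate for AFSI in Strongly Convex Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum methods with adaptive restarts are popular for large smooth optimisation problems, since they need little tuning. One example is the adaptive fast semi-iterative (AFSI) scheme of Tómasson, Ochs and Weickert. For a $\mu$-strongly convex function with $L$-Lipschitz gradient and condition number $\kappa=L/\mu$, its known convergence factor is at best about $1-1/(4\kappa^2)$ and is stated for a single cycle. We analyse entire runs of the unmodified scheme for all step sizes $\omega\le 3/(2L)$, which is the largest possible range. We prove the factor $e^{-\mu\omega/4}$ in general, and the factor $1-\mu\omega$ when $\mu\omega$ is below an absolute constant. For fixed $\omega L$ and $\kappa\to\infty$, the latter is sharp to first order if the dimension may grow with $\kappa$. In particular, the largest step size has the dimension-free worst case factor $1-(3/2+o(1))/\kappa$.

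## 1 Introduction

Variational models in image analysis often have so many unknowns that only gradient-based solvers are affordable. Momentum speeds these solvers up, but it can also carry the iterates uphill. A common remedy is to discard the momentum whenever this happens.

Tómasson, Ochs and Weickert [15] have built such a restart into the fast semi-iterative (FSI) scheme [6]. The resulting AFSI method performs very well in their experiments. Their convergence guarantee, however, needs of the order of $\kappa^2$ iterations per digit of accuracy, whereas gradient descent needs only of the order of $\kappa$. The obstacle is that an AFSI step may run almost parallel to a level set, so that one step on its own certifies very little progress.

In this paper, we analyse whole cycles instead of single steps. For smooth strongly convex functions we obtain three results:

1. For every step size $\omega\le 3/(2L)$, the error after $n$ iterations is at most $e^{-\mu\omega n/4}$ times the initial error. Discarded steps are included in the count. For fixed $\omega L$, this lowers the complexity from order $\kappa^2$ to order $\kappa$.
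2. If $\mu\omega$ is below an absolute constant, the bound improves to $(1-\mu\omega)^n$.
3. For fixed $\omega L$ and large $\kappa$, there is a function in a high but finite dimension on which AFSI converges no faster than $(1-(1+o(1))\mu\omega)^n$.

Together, they determine the worst case rate of AFSI including its leading constant. They also show that this rate is not an accelerated one.

**Paper Organisation.** Section 2 recalls AFSI and its known guarantee, and Section 3 reviews related work. The energy estimates of Section 4 lead to our convergence theorem in Section 5. Matching worst case functions are constructed in Section 6, and Section 7 concludes the paper.

## 2 Adaptive Fast Semi-Iterative Schemes

Let $F:\mathbb R^N\to\mathbb R$ be convex with $L$-Lipschitz gradient. Within a cycle that starts at $x_0$, we write $g_k=\nabla F(x_k)$, $v_k=x_k-x_{k-1}$ and $v_0=0$. The FSI update with step size $\omega$ is

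$$v_{k+1}=\beta_kv_k-\alpha_k\omega g_k,\qquad \alpha_k=\frac{4k+2}{2k+3},\quad \beta_k=\frac{2k-1}{2k+3}. \tag{1}$$

With $a_k=4k^2-1$ and $b_k=(2k+1)^2$, it takes the form

$$a_{k+1}v_{k+1}=a_kv_k-2\omega b_kg_k,\qquad\text{where}\quad \sum_{l=0}^{k-1}b_l=\frac{ka_k}{3}. \tag{2}$$

AFSI [15, Algorithm 1] *accepts* $x_k$ if

$$p_k:=-\langle g_k,v_k\rangle\ge0. \tag{3}$$

The first point $x_{K+1}$ that fails this test is discarded, and a new cycle starts at $x_K$. By convexity, $F$ does not increase along the accepted points.

We count every update as an iteration, whether it is accepted or not. Thus, an iteration costs one gradient evaluation, and a completed cycle with $K$ accepted steps has $K+1$ iterations. We denote the initialisation by $\hat x^0$ and the latest accepted point after $n$ iterations by $\hat x^n$.

For a $\mu$-strongly convex $F$ with minimum $F^*$ and for $\omega<1/L$, Theorem 1 of [15] states that within one cycle

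$$F(x_k)-F^*\le C(\kappa)\,q^k\,(F(x_0)-F^*),\qquad q^{-2}=1+\frac{2\mu\omega(1-L\omega)}{\kappa}.$$

The best step size for this bound is $1/(2L)$, and it gives $q=1-1/(4\kappa^2)+O(\kappa^{-4})$.

Although the algorithm is formulated in [15] for $\omega<2/L$, its admissible range is $\omega\le3/(2L)$. In this range the first step $v_1=-\frac23\omega g_0$ is always accepted, since $\langle g_1,v_1\rangle\le\langle g_0,v_1\rangle+L\|v_1\|^2\le0$. For a larger $\omega$, consider $F(x)=\frac L2x^2$ and $x_0\neq0$. The first step overshoots and is discarded, so the method never leaves $x_0$.

## 3 Related Work

FSI is a version of Polyak's heavy ball method [12] with varying parameters. For constant parameters, Ghadimi et al. [4] prove global linear convergence in a certain parameter region, and Goujaud et al. [5] show that no tuning accelerates on all smooth strongly convex functions. Hernanz [7] finds that the best constant tuning, which uses $\mu$, has the factor $1-(8+o(1))/\kappa$ for the distance to the minimiser. Ma and Zhang [8] give a lower bound for predetermined parameter sequences on convex functions. These results do not cover adaptive restarts.

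The test (3) is a relative of the gradient restart that O'Donoghue and Candès [10] proposed for Nesterov's method. Bao et al. [1] prove linear convergence of that method for $\omega<1/L$. Their analysis builds on the factor $1-(1-L\omega)\mu\omega/3$, which is at best $1-1/(12\kappa)$, and improves it when the restart intervals are bounded. In general, the restart need not occur at all [2]. Restart strategies that estimate $\mu$ can reach accelerated rates with Nesterov's method; see e.g. [3]. For AFSI itself, we know of no rate beyond the one in [15].

Some of our tools have a history as well. Combining the kinetic energy with the product of velocity and position is standard for inertial methods; see e.g. [13]. Our lower bound prescribes a trajectory, reads the gradients off the recursion, and applies the interpolation theorem of Taylor et al. [14]. This strategy underlies the periodic orbits in [5] and the self-similar decaying orbits in [7, 11]. In our setting, the trajectory must in addition start from rest in each cycle and pass the test (3) along the way.

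## 4 Energy Estimates for a Cycle

In Sections 4 and 5, we assume that $\omega\le3/(2L)$ and that $F$ is $\mu$-strongly convex on the sublevel set of $\hat x^0$. We place the minimiser at $0$ and enlarge $L$ such that $L=3/(2\omega)$. For a cycle in which $x_1,\dots,x_K$ are accepted, we set

$$s=\mu\omega,\quad f_k=F(x_k)-F^*,\quad d_k=f_{k-1}-f_k,\quad E_k=\frac{\|v_k\|^2}{2\omega},\quad Z_k=\frac\mu2\|x_k\|^2 .$$

The standard inequalities for smooth and for strongly convex functions [9, Section 2.1] give

$$d_k\ge p_k+\tfrac1{2L}\|g_k-g_{k-1}\|^2, \tag{4}$$

$$d_k\ge sE_k,\qquad \|g_k\|^2\ge2\mu f_k,\qquad \langle g_k,x_k\rangle\ge f_k+Z_k,\qquad Z_k\le f_k. \tag{5}$$

We begin with the first step and with a simple lower bound on the kinetic energy $E_k$.

**Lemma 1.** *We have $d_1\ge\frac\omega3(\|g_0\|^2+\|g_1\|^2)$ and $f_1\le e^{-4s/3}f_0$. Moreover, $E_1\ge\frac49sf_0$, and $E_k\ge\frac23ksf_{k-1}$ for $2\le k\le K$.*

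*Proof.* Since $p_1=\langle g_0,g_1\rangle/L$, the first claim is (4). It implies $f_0-f_1\ge\frac23s(f_0+f_1)$, and $\frac{1-y}{1+y}\le e^{-2y}$ for $y\ge0$ yields the second one.

By (1), (3) and (5), we have $E_{k+1}\ge\beta_k^2E_k+\alpha_k^2sf_k$. This gives the bounds on $E_1$ and $E_2$. The others follow by induction, because $\frac23k\beta_k^2+\alpha_k^2\ge\frac23(k+1)$ is equivalent to $4k^2+4k\ge3$. ∎

Next we show that kinetic energy cannot be built up without a decrease in $F$. Multiplying $v_{k+1}-\beta_kv_k=-\alpha_k\omega g_k$ by $v_{k+1}+\beta_kv_k$ gives

$$-\langle g_k,v_{k+1}\rangle=\frac{2k+3}{2k+1}\,(E_{k+1}-\beta_k^2E_k)-\beta_kp_k .$$

For arbitrary numbers $\theta_1,\dots,\theta_K$ and $\theta_{K+1}=0$, it follows that

$$\sum_{k=1}^K\Big(\lambda_kp_k+\theta_k\langle g_k-g_{k-1},v_k\rangle-\tfrac32\theta_k^2E_k\Big)=\sum_{k=1}^Kc_kE_k, \tag{6}$$

where

$$\lambda_k=\theta_k+\beta_k\theta_{k+1},\qquad c_k=\frac{2k+1}{2k-1}\theta_k-\frac{(2k-1)^2}{(2k+1)(2k+3)}\theta_{k+1}-\frac32\theta_k^2 .$$

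This identity uses only the linear recursion (1). Hence it also holds for orthogonal projections of the vectors $v_k$ and $g_k$.

If $\theta_k=c/(2k+3)$ for $k\le K$ with $0<c\le4$, then $0\le\lambda_k\le1$ and

$$(2k+3)^2c_k\ge c\Big(10+\frac8{2k-1}-\frac2{2k+1}-\frac{18}{2k+5}\Big)-\frac32c^2\ge9c-\frac32c^2 . \tag{7}$$

Indeed, with $y=2k-1$ the bracket is at least $10+\frac6y-\frac{18}{y+6}$, and this is at least $9$ since $y^2-6y+36>0$.

From now on, let $m_k=k+\frac32$, $\sigma_k=(k/m_k)^2$ and $w_k=\big(\frac{2k+1}{2k+3}\big)^2$.

**Lemma 2.** *The sum $D:=\sum_{k=1}^K(d_k-s\sigma_kE_k)$ has nonnegative terms, and*

$$D\ge\frac{27}8\sum_{k=1}^{K-1}\frac{E_k}{m_k^2}+\frac{5E_K}{4m_K}.$$

*Proof.* Nonnegativity follows from (5). Let $\theta_k=3/(2k+3)$, so that $(1-\theta_k)^2=\sigma_k$. We bound $F(x_{k-1}+\theta_kv_k)$ from above by smoothness at $x_{k-1}$ and from below by strong convexity at $x_k$. This gives

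$$d_k-s\sigma_kE_k\ge p_k+\theta_k\langle g_k-g_{k-1},v_k\rangle-\tfrac32\theta_k^2E_k .$$

Since $p_k\ge\lambda_kp_k$, identity (6) shows $D\ge\sum c_kE_k$. For $k<K$ we apply (7) with $c=3$. With $y=2K-1$, the last coefficient is $c_K=\frac3{2m_K}\big(1+\frac2y-\frac9{2(y+4)}\big)$. This bracket is at least $\frac56$ since $y^2-11y+48>0$. ∎

Conversely, a large error forces the kinetic energy to be large on average.

**Lemma 3.** *Let $t>-1$ with $1+tm_K\ge0$, and let $\Phi_k=(1+t)^{-2k}$. Then*

$$s\sum_{k=0}^{K-1}\Phi_kw_kf_k\le\sum_{k=1}^{K-1}\Big(s\sigma_k\Phi_k+\frac{(1+t)^3}{m_k^2}\Big)E_k+\Phi_{K-1}\sqrt{sE_Kf_{K-1}} .$$

*Proof.* Let $Y_0=0$ and $Y_k=-\frac\mu2\langle v_k,x_{k-1}\rangle$, so that $Y_k^2\le sE_kZ_{k-1}$. Multiplying (2) by $\frac\mu2x_k$ and using (5) gives

$$sb_k(f_k+Z_k)\le a_{k+1}Y_{k+1}-a_kY_k+sa_kE_k .$$

We sum with the weights $\eta_k^2$, where $\eta_k=(1+t)^{-k}/(2k+3)$:

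$$s\sum_{k=0}^{K-1}b_k\eta_k^2(f_k+Z_k)\le\sum_{k=1}^{K-1}a_k\big(s\eta_k^2E_k+(\eta_{k-1}^2-\eta_k^2)Y_k\big)+a_K\eta_{K-1}^2Y_K .$$

By Bernoulli's inequality,

$$(2k+1)(\eta_{k-1}-\eta_k)=\frac{1+tm_k}{(1+t)^km_k}\in\Big[0,\frac{(1+t)^{3/2}}{m_k}\Big].$$

Therefore,

$$a_k(\eta_{k-1}^2-\eta_k^2)Y_k\le2(2k-1)\eta_{k-1}\sqrt{sZ_{k-1}}\;\frac{(1+t)^{3/2}}{m_k}\sqrt{E_k}\le sb_{k-1}\eta_{k-1}^2Z_{k-1}+\frac{(1+t)^3}{m_k^2}E_k .$$

The terms with $Z_{k-1}$ are absorbed by the left-hand side. The claim now follows from $b_k\eta_k^2=\Phi_kw_k$, $a_k\eta_k^2\le\sigma_k\Phi_k$, $a_K\eta_{K-1}^2\le\Phi_{K-1}$ and $Z_{K-1}\le f_{K-1}$. ∎

## 5 Convergence Rate

Eliminating the kinetic energy between Lemmas 2 and 3 leads to our main result.

**Theorem 1.** *Let $F:\mathbb R^N\to\mathbb R$ be convex with $L$-Lipschitz gradient, and $\mu$-strongly convex on $\{x:F(x)\le F(\hat x^0)\}$, where $0<\mu\le L$. Let $(\hat x^n)$ be generated by AFSI with a step size $\omega\in\big(0,\frac3{2L}\big]$.*

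*(a) For all $n\ge0$,*
$$F(\hat x^n)-F^*\le e^{-\mu\omega n/4}\,\big(F(\hat x^0)-F^*\big).$$

*(b) There is an absolute constant $s_0>0$ such that, if $\mu\omega\le s_0$, then for all $n\ge0$,*
$$F(\hat x^n)-F^*\le(1-\mu\omega)^n\,\big(F(\hat x^0)-F^*\big).$$

For $\omega=3/(2L)$, part (a) reduces the error by a factor $\vartheta<1$ within $\lceil\frac83\kappa\ln(1/\vartheta)\rceil$ iterations. For large $\kappa$, part (b) replaces $\frac83$ by $\frac23$. We do not compute a numerical value for $s_0$. Since strong convexity is needed only on a sublevel set, the theorem also covers the discrete Charbonnier denoising model of [15].

### 5.1 Proof of Part (a)

Every completed cycle has at least one accepted step. Thus it suffices to prove $f_K\le e^{-s(K+1)/4}f_0$ for every accepted index $K\ge1$. For $K\le4$, this follows from $f_K\le f_1$ and Lemma 1.

For $K\ge5$ we use induction. If $E_K\ge f_{K-1}/4$, then $f_K\le(1-s/4)f_{K-1}$ by (5), and we are done. Otherwise Lemma 1 gives $sK<3/8$. We combine Lemma 2 with Lemma 3 for $t=0$ and minimise over $E_K$:

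$$f_0-f_K\ge sf_{K-1}\Big(\sum_{k=0}^{K-1}w_k-\frac{m_K}5\Big)+\frac{19}8\sum_{k=1}^4\frac{E_k}{m_k^2}.$$

By Lemma 1, the last term is at least $0.87\,sf_{K-1}$. The bracket exceeds $0.95$ for $K=5$, and it grows by more than $0.5$ with each further step. Hence

$$f_0\ge\big(1+0.3\,s(K+1)\big)f_K\ge e^{s(K+1)/4}f_K,$$

because $1+0.3y\ge e^{y/4}$ on $[0,1]$. ∎

### 5.2 Proof of Part (b): Long Cycles

For small $s$, Lemma 1 gives $f_1\le(1-s)f_0$. It is therefore enough to prove

$$f_K\le(1-s)^{K+1}f_0 \tag{8}$$

for every accepted index $K\ge2$, and for $K=1$ if $x_2$ is discarded. Here we show that the induction step works for all $K\ge K_0$, where $K_0\ge3$ is an absolute constant. Section 5.3 treats $K<K_0$.

Let $r_k=(1-s)^{-k}$. By the induction hypothesis, $r_kf_k\le f_0$ for $k<K$. If $E_K\ge f_{K-1}$, then $f_K\le(1-s)f_{K-1}$, and (8) follows. We may thus assume $E_K<f_{K-1}$, which implies $sK<3/2$ by Lemma 1. Below, $o(1)$ refers to $K\to\infty$, uniformly in such $s$, and all implicit constants are absolute.

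We apply Lemma 3 twice. The choice $t=\sqrt{1-s}-1$ gives $\Phi_k=r_k$, and it is admissible because $tm_K\ge-\frac34-o(1)$. The choice $t=e^{\sqrt s/2}-1$ gives $\Phi_k=\zeta_k:=e^{-k\sqrt s}$, for which $s\zeta_km_k^2\le4e^{-2}+o(1)$. Since $1+\frac32(1+4e^{-2})<3.32$, we obtain for large $K$

$$s\sum_{k=0}^{K-1}\big(r_k+\tfrac32\zeta_k\big)w_kf_k\le\sum_{k=1}^{K-1}\Big(s\sigma_kr_k+\frac{3.32}{m_k^2}\Big)E_k+\big(r_{K-1}+\tfrac32\zeta_{K-1}\big)\sqrt{sE_Kf_{K-1}} .$$

On the other hand,

$$f_0-r_Kf_K=\sum_{k=1}^Kr_k(d_k-sf_{k-1}),\qquad\sum_{k=1}^Kr_kd_k\ge D+\sum_{k=1}^Ks\sigma_kr_kE_k .$$

We apply Lemma 2 to $0.99D$ and note that $0.99\cdot\frac{27}8>3.32$. This yields

$$f_0-r_Kf_K\ge\frac D{100}+s\sum_{k=0}^{K-1}(r_kw_k-r_{k+1})f_k+\frac32s\sum_{k=0}^{K-1}\zeta_kw_kf_k-B \tag{9}$$

with the boundary term

$$B=\big(r_{K-1}+\tfrac32\zeta_{K-1}\big)\sqrt{sE_Kf_{K-1}}-\frac{99E_K}{80m_K}.$$

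Let $J=\min\{K,\lfloor2/\sqrt s\rfloor\}$ and $u=J\sqrt s\le2$. For large $K$ we have $J\ge\sqrt K$. Since $r_kf_k\le f_0$ and $1-w_k\le2/m_k$, the second term in (9) is at least $-O(\ln K)sf_0=-o(1)sJf_0$.

For $k<J$, Lemma 2 gives $f_0-f_k\le D+s\sum_{l<J}E_l=O(D)$. Hence the third term in (9) is at least

$$\Big(\frac32\cdot\frac{1-e^{-u}}u-o(1)\Big)sJf_0-O(\sqrt s)D .$$

The error $O(\sqrt s)D$ is absorbed by $D/100$. It remains to bound $B$.

- If $J=K$, then $r_{K-1}=1+o(1)$. Maximising over $E_K$ gives $B\le\big(\frac{20}{99}(1+\frac32e^{-u})^2+o(1)\big)sJf_0$. Put $y=e^{-u/2}\in[\frac13,1]$, so that $(1-e^{-u})/u\ge y$. The concave function $\frac32y-\frac{20}{99}(1+\frac32y^2)^2$ exceeds $0.2$ at both ends of this interval, and thus on all of it.
- If $J<K$, then $u=2-o(1)$. From $E_K<f_{K-1}$ we get $B\le(1+\frac32e^{-u})sJf_0/u$. The resulting coefficient of $sJf_0$ tends to $\frac12(\frac12-3e^{-2})>0.046$.

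In both cases $f_0-r_Kf_K\ge sJf_0/25\ge sf_0$ for large $K$. This is (8).

### 5.3 Proof of Part (b): Short Cycles

Let $K<K_0$ and $f_0>0$. By Bernoulli's inequality, it suffices to rule out $f_0-f_K<(K+1)sf_0$ for small $s$. Assume that this inequality holds.

Lemma 1 then gives $\omega\|g_0\|^2=O(s)f_0$. By (1) and the Lipschitz condition, $\|g_k\|=O(\|g_0\|)$ and $\|x_k-x_0\|=O(\omega\|g_0\|)$ for $k\le K+1$. For those $x_k$ that lie in the sublevel set, (5) implies

$$\langle g_k,x_0\rangle\ge f_k+Z_k-O(s)f_0\ge f_0+Z_0-O(s)f_0 .$$

With the unit vector $n_0=x_0/\|x_0\|$, we conclude that

$$\langle g_k,n_0\rangle\ge\bar g:=(1-O(s))\sqrt{2\mu f_0}. \tag{10}$$

*The case $K\ge2$.* By (2) and (10), we have $-\langle v_k,n_0\rangle\ge\frac23k\omega\bar g$. We split all vectors into their parts parallel and orthogonal to $n_0$. Then $p_k=p_k^\parallel+p_k^\perp$ with $p_k^\parallel\ge\frac23k\omega\bar g^2$. If $0\le\lambda_k\le1$, then (4) and Young's inequality give

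$$d_k\ge\lambda_kp_k^\parallel+\lambda_kp_k^\perp+\theta_k\langle g_k^\perp-g_{k-1}^\perp,v_k^\perp\rangle-\tfrac32\theta_k^2E_k^\perp .$$

If also $c_k\ge0$ for all $k$, identity (6) for the orthogonal parts yields

$$f_0-f_K\ge(1-O(s))\,sf_0\cdot\frac43\sum_{k=1}^Kk\lambda_k .$$

For $K=2$, the choice $(\theta_1,\theta_2)=(\frac45,1)$ is admissible and gives $\sum k\lambda_k=3$. For $K\ge3$, the choice $\theta_k=4/(2k+3)$ is admissible by (7). It gives $\lambda_1+2\lambda_2>2$ and $k\lambda_k>1$ for $k\ge3$. In both cases $\frac43\sum k\lambda_k>K+1$, which is a contradiction for small $s$.

*The case $K=1$ with $x_2$ discarded.* Let $\tilde g=\frac9{10}g_1+\frac1{10}g_0$ and $S=\|g_0\|^2+\|g_1\|^2$. Then $v_1=-g_0/L$ and $v_2=-2\tilde g/L$. Cocoercivity of the gradient, that is $\|g_k-g_{k-1}\|^2\le L\langle g_k-g_{k-1},v_k\rangle$, gives

$$\|g_1\|^2\le\langle g_0,g_1\rangle,\qquad\|g_2-g_1+\tilde g\|\le\|\tilde g\| .$$

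Hence $\|g_0-g_1\|^2\le S$, $\|\tilde g\|^2\le S/2$ and $\|g_2\|\le(2^{-1/2}+0.1)\sqrt S$. Smoothness shows

$$f_2\le f_1+\tfrac2L\langle\tilde g,\tilde g-g_1\rangle\le f_1+\tfrac S{5L}\le f_0,$$

so (10) also applies to $g_2$. Since $x_2$ is discarded, $\langle g_2,\tilde g\rangle<0$. Therefore,

$$4\bar g^2\le\|g_2+\tilde g\|^2\le\|g_2\|^2+\|\tilde g\|^2\le\tfrac65S .$$

Lemma 1 now gives $d_1\ge(\frac{20}9-O(s))sf_0$, which is again a contradiction for small $s$. This completes the proof of Theorem 1. ∎

## 6 Worst Case Functions

We now show that the coefficient of $\mu\omega$ in Theorem 1(b) cannot be improved, even at the price of a prefactor that depends on the function.

**Theorem 2.** *For all $h\in(0,\frac32]$ and $\delta\in(0,\frac14]$ there is an $s_1>0$ with the following property. If $\omega L=h$ and $0<\mu\omega\le s_1$, then there are a dimension $N$, a $\mu$-strongly convex function $F:\mathbb R^N\to\mathbb R$ with $L$-Lipschitz gradient, and a non-optimal initialisation for which AFSI satisfies*

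$$F(\hat x^n)-F^*\ge\tfrac12\big(1-(1+3\delta)\mu\omega\big)^n\big(F(\hat x^0)-F^*\big)\qquad\text{for all }n\ge0 .$$

Each cycle of our example consists of two motions in orthogonal subspaces. An *orbit* gains and keeps speed while it runs almost along a level set. A *return* removes the position that the previous orbit has left behind.

Replacing $F$ by $2\omega F$, we may assume $\omega=\frac12$, $L=2h$ and $\mu=2s$. We set

$$\varepsilon=\frac1{\ln(1/s)},\qquad K=\Big\lceil\frac{\varepsilon^{3/2}}s\Big\rceil,\qquad k_0=\varepsilon^2\sqrt K,\qquad k_1=\lceil\varepsilon\sqrt K\rceil .$$

In this section, $s$ is sufficiently small, and $o(\cdot)$ refers to $s\to0$, uniformly in all indices. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $s$ or on the indices. Note that negative powers of $K$ are negligible compared with powers of $\varepsilon$. We write $\Delta$ for the backward difference, and we reuse the auxiliary letters of Sections 4 and 5.

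### 6.1 The Orbit

Fix an even function $\varphi\in C_c^\infty(\mathbb R)$ that is nonincreasing on $[0,\infty)$ and scaled such that $\|\varphi'\|=\|\varphi''\|=1$ in $L^2(\mathbb R)$. Consider the curve $e(t)=\varphi(\cdot-t)$. Its derivatives have constant norms, and two derivatives at the same $t$ are orthogonal if their orders differ in parity. For real $k\ge1$, let

$$\nu=\frac{k^2}{k^2+k_0^2},\qquad\tau=\sqrt{\frac{8-4\nu}k-\frac2{k^{3/2}}},\qquad t(k)=\int_1^k\tau,\qquad\xi(k)=\frac\nu\tau\,e(t(k)).$$

Subscripts denote values at integers, except that we put $\xi_k=0$ for all $k\le1$. The gradients that generate this sequence in (2) are

$$\gamma_k=\frac{2k-1}{2k+1}\Delta\xi_k-\frac{2k+3}{2k+1}\Delta\xi_{k+1}.$$

In particular, $\gamma_0=0$. Let $X=\xi_K$, $G=\gamma_K$, $p_k^\xi=-\langle\gamma_k,\Delta\xi_k\rangle$ and $\Omega_{ij}=\min\{1,(j-i)^2/i\}$.

**Lemma 4.** *(i) For $1\le k\le K$,*

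$$\|\xi_k\|\lesssim\nu_k\sqrt k,\quad\|\Delta\xi_k\|=\nu_k(1+O(k^{-1/2})),\quad\|\gamma_k\|\lesssim\frac{\nu_k}{\sqrt k},\quad\|\Delta\gamma_k\|\lesssim\frac{\nu_k}k,$$

$$\langle\gamma_k,\xi_k\rangle=\nu_k^2(1+O(k^{-1/2})),\qquad p_k^\xi=\nu_k^2(k^{-3/2}+O(k^{-2})).$$

*(ii) There is a constant $i_0$ such that $\langle\gamma_i,\xi_i-\xi_j\rangle\gtrsim\nu_i^2\Omega_{ij}$ for $i_0\le i\le K$, $j\le K$ and $j\ne i-1$. For $i<i_0$, this product is $O(k_0^{-4})$.*

*(iii) We have $\|X\|^2\asymp K$, $\|G\|^2\asymp1/K$, $\langle G,X\rangle=1+o(1)$ and $-\langle G,e'(t_K)\rangle\asymp1/K$. For $i\le K/2$, the vector $\gamma_i$ is orthogonal to $X$ and $G$. For $K/2\le i\le K$, we have $|\langle G-\gamma_i,G\rangle|\lesssim\Omega_{iK}/K$.*

*Proof.* Since $k\nu'=2\nu(1-\nu)$ and $2\le k\tau^2\le8$, we have $\nu^{(a)}=O(\nu k^{-a})$ and $\tau^{(a)}=O(k^{-1/2-a})$ for each fixed order $a$. With $r=\nu/\tau$, it follows that

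$$\xi'=\nu e'+r'e,\qquad\xi''=\nu\tau e''+(\nu'+r'\tau)e'+r''e,\qquad\xi^{(a)}=\nu\tau^{a-1}\big(e^{(a)}+O(k^{-1/2})\big).$$

(i) For $k\le3$, all vectors involved are $O(\nu_k)$, and the claims are trivial. For $k\ge4$, let $A_k=\xi_{k+1}-2\xi_k+\xi_{k-1}$ and $C_k=\frac12(\xi_{k+1}-\xi_{k-1})$. Then

$$\Delta\xi_k=C_k-\tfrac12A_k,\qquad-\gamma_k=A_k+\tfrac4{2k+1}C_k .$$

Taylor's theorem gives $A_k=\xi''+\frac1{12}\xi^{(4)}+O(\nu k^{-5/2})$ and $C_k=\xi'+\frac16\xi'''+O(\nu k^{-2})$. In particular, $\gamma_k=-\nu\tau e''+O(\nu/k)$, and the first five claims follow. The parity rule yields

$$\langle A_k,C_k\rangle=\nu\nu'+O(\nu^2k^{-2}),\quad\|A_k\|^2=\nu^2(\tau^2+O(k^{-2})),\quad\|C_k\|^2=\nu^2(1+O(k^{-1})).$$

Thus $p_k^\xi=\nu^2\big(\nu'/\nu+2/k-\tau^2/2+O(k^{-2})\big)$, which is the last claim by the choice of $\tau$. We also obtain $\|\gamma_k\|^2=\nu^2(\tau^2+O(k^{-2}))$.

(ii) Let $i$ be large and $m=j-i$. For $|l-i|\le\sqrt i$ we have

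$$\langle\gamma_i,A_l\rangle=-\nu_i^2\tau_i^2\big(1+O((|l-i|+1)/\sqrt i)\big).$$

Summing twice and using the bound on $p_i^\xi$ gives, for $|m|\le\sqrt i$,

$$\langle\gamma_i,\xi_i-\xi_j\rangle=\nu_i^2\tau_i^2\big(\tfrac12m(m+1)+O(|m|^3/\sqrt i)\big).$$

Since $m(m+1)\ge m^2/2$ for $m\ne-1$, this settles $|m|\le c\sqrt i$ for a small constant $c$.

For the other indices we use $|t_j-t_i|\asymp|\sqrt j-\sqrt i|$. If this quantity exceeds a suitable constant, then $\gamma_i$ and $\xi_j$ have disjoint supports, and the claim follows from (i). The same holds for $j\le1$. In the remaining range, $r_j=r_i(1+O(i^{-1/2}))$, and integration by parts gives

$$\langle\gamma_i,\xi_i-\xi_j\rangle=\nu_i^2\big(1-\langle e'(t_i),e'(t_j)\rangle+O(i^{-1/2})\big)\gtrsim\nu_i^2,$$

because $|t_j-t_i|$ is bounded away from zero. For $i<i_0$, the product $\langle\gamma_i,\xi_j\rangle$ vanishes unless $j$ is bounded, and then both vectors are $O(k_0^{-2})$.

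(iii) The first three claims follow from the expansions above and $\nu_K=1-o(1)$. Moreover,

$$-\langle G,e'(t_K)\rangle=2\nu'-\frac{\nu\tau'}\tau+\frac{2\nu}K+O(K^{-3/2})=\frac{5+o(1)}{2K}.$$

The orthogonality is due to disjoint supports. Finally, we write $2\langle G-\gamma_i,G\rangle=\|G-\gamma_i\|^2+\|G\|^2-\|\gamma_i\|^2$. For $K/2\le i<K$, this is both $O((K-i)^2/K^2)$ and $O(1/K)$. ∎

### 6.2 The Return

Let $y_0=X$, and let $y_1,\dots,y_K$ be generated by (2) from rest with the gradients

$$\chi_k=\Big(1-\frac k{\sqrt K}\Big)G\quad(0\le k<k_1),\qquad\chi_k=w\quad(k_1\le k<K),\qquad\chi_K=0 .$$

Then $y_k=X-\rho_kG-\tilde\rho_kw$, where $\rho_0=\tilde\rho_0=0$ and

$$\Delta\rho_k=\frac1{a_k}\sum_{l<\min\{k,k_1\}}b_l\Big(1-\frac l{\sqrt K}\Big)\asymp\min\Big\{k,\frac{k_1^3}{k^2}\Big\},\qquad\Delta\tilde\rho_k=\frac1{a_k}\sum_{k_1\le l<k}b_l\le\frac k3 .$$

Hence $\rho_K\asymp\varepsilon^2K$, and $\tilde\rho_k\asymp k^2$ for $k\ge2k_1$. We put $\tilde X=X-\rho_KG$ and choose $w=\tilde X/\tilde\rho_K$. With $\sigma_k=\tilde\rho_k/\tilde\rho_K\in[0,1]$, we obtain

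$$y_k=X-\rho_kG-\sigma_k\tilde X,\qquad y_K=0. \tag{11}$$

Lemma 4(iii) gives $\langle G,\tilde X\rangle=1+o(1)$, $\|w\|\asymp K^{-3/2}$ and $\|\Delta y_k\|\lesssim\min\{k,k_1\}/\sqrt K$. For $p_k^y=-\langle\chi_k,\Delta y_k\rangle$, we find

$$p_k^y\asymp k/K\quad(1\le k<k_1),\qquad0\le p_k^y\lesssim K^{-3/2}\quad(k_1\le k\le K). \tag{12}$$

### 6.3 Assembling the Cycles

For data $(x_i,g_i,f_i)$, let $D_{ij}=f_j-f_i+\langle g_i,x_i-x_j\rangle$ and

$$R_{ij}=\frac\mu2\|x_i-x_j\|^2+\frac{\|g_i-g_j-\mu(x_i-x_j)\|^2}{2(h-\mu)}=(1+o(1))\,s\|x_i-x_j\|^2+O(\|g_i-g_j\|^2).$$

By [14, Theorem 4], finitely many such data are the points, gradients and values of a $\mu$-strongly convex function with $h$-Lipschitz gradient if and only if $D_{ij}\ge R_{ij}$ for all $i,j$.

Let $R^\xi_{ij}$ and $R^y_{ij}$ denote $R_{ij}$ for the sequences $(\xi_k,\gamma_k)$ and $(y_k,\chi_k)$. We define $d_k^\xi=p_k^\xi+(1+\delta)R^\xi_{k-1,k}$, and $d_k^y$ in the same way. Lemma 4(i), (12) and $\sum\nu_k^2k^{-3/2}\lesssim k_0^{-1/2}$ give

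$$\sum_{k=1}^Kd_k^\xi=(1+\delta+o(1))sK,\qquad\sum_{k=1}^Kd_k^y=O(\varepsilon^2)=o(sK).$$

The contraction $\lambda\in(0,1)$ per cycle is defined by

$$\lambda^2=\frac{1-\delta-\sum d_k^y}{1-\delta+\sum d_k^\xi}=1-\Big(\frac{1+\delta}{1-\delta}+o(1)\Big)sK. \tag{13}$$

Let $V$ be the span of $\xi_2,\dots,\xi_{K+1}$ and $e'(t_K)$. We choose $M\ge4$ with $\lambda^{M-1}\le1/K$ and identify $\mathbb R^N$ with $V^M$. For $a\in\mathbb Z$, let $U_a$ embed $V$ as the block with number $a$ modulo $M$. For $0\le k\le K$, we set

$$x_{aK+k}=\lambda^a(U_ay_k+\lambda U_{a+1}\xi_k),\qquad g_{aK+k}=\lambda^a(U_a\chi_k+\lambda U_{a+1}\gamma_k),$$

$$f_{aK+k}=\lambda^{2a}\Big(1-\delta-\sum_{l=1}^k(d_l^y+\lambda^2d_l^\xi)\Big).$$

By (11) and (13), the two definitions at each multiple of $K$ agree. Within each cycle the data obey (2). They also pass the test (3): we have $p_k^\xi>0$ for $k$ beyond a constant, and $p_k^y\asymp1/K$ dominates $p_k^\xi=O(k_0^{-4})$ before that. In particular, $(f_n)$ is decreasing.

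### 6.4 Interpolation

**Lemma 5.** *These data satisfy $D_{ij}\ge R_{ij}$ for all $i,j\in\mathbb Z$.*

*Proof.* Shifting both indices by $K$ multiplies both sides by $\lambda^2$, so it suffices to treat $0\le i<K$. By construction, $D_{i,i-1}=(1+\delta)R_{i,i-1}$. We may thus assume that $m=j-i$ is neither $0$ nor $-1$. For $-K\le j\le2K$, we have

$$|f_i-f_j|+R_{ij}=o(1). \tag{14}$$

We will also use the identity

$$D_{ij}=D_{il}+D_{lj}+\langle g_l-g_i,x_j-x_l\rangle. \tag{15}$$

*Case 1: $j\le-K$, or $j\ge2K$, or $i\le K/2$ and $j\ge K$.* We have $\langle g_i,x_i\rangle\ge1-o(1)$. This is due to the return for $i<k_1$, and to the orbit for $i\ge k_1$.

Let $j$ belong to cycle $a$. The block structure and Lemma 4(iii) show that $\langle g_i,x_j\rangle=0$ unless $|a|\ge M-1$. In that event, $|\langle g_i,x_j\rangle|\lesssim\lambda^a\sqrt K=o(1+f_j)$, since $f_j\asymp\lambda^{2a}$. With $f_i\le1-\delta$ we get $D_{ij}\ge f_j+\delta-o(1+f_j)$, whereas $R_{ij}=o(1+f_j)$.

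*Case 2: $i\ge k_1$ and $-K\le j\le K$.* Here we also allow $i=K$, and we prove

$$D_{ij}\gtrsim\Omega_{ij},\qquad R_{ij}=o(\Omega_{ij}). \tag{16}$$

The return contributes $O(K^{-3/2}|m|)=o(\Omega_{ij})$ to $\langle g_i,x_i-x_j\rangle$. Hence this product is $\gtrsim\Omega_{ij}$ by Lemma 4(ii). For $|m|\ge\sqrt i$, the claim follows from (14). For $|m|<\sqrt i$, we have

$$f_i-f_j\lesssim|m|(i^{-3/2}+s),\qquad R_{ij}\lesssim m^2(s+i^{-2})+\|\chi_i-\chi_j\|^2 .$$

The last term is $O(K^{-3})$ unless $j<k_1$, in which case it is $O(1/K)$ and $i\le2k_1$. Thus both bounds are $o(m^2/i)$.

*Case 3: $i<k_1$ and $0\le j\le K$.* Let $\ell=\max\{i,j\}$, and let all sums run over $\min\{i,j\}<l\le\ell$. We put

$$S_{ij}=\operatorname{sgn}(m)\sum_l\langle\chi_l-\chi_i,\Delta y_l\rangle,$$

$$T^y=R^y_{ij}+\sum_lR^y_{l-1,l},\qquad T^\xi=R^\xi_{ij}+\sum_l\big(|p_l^\xi|+R^\xi_{l-1,l}\big).$$

The definition of the function values gives

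$$D_{ij}-R_{ij}\ge S_{ij}+\lambda^2\langle\gamma_i,\xi_i-\xi_j\rangle-2T^y-2T^\xi. \tag{17}$$

By (11), the contribution of $l$ to $S_{ij}$ is $\asymp|l-i|\,l\,K^{-3/2}$ for $l<k_1$, and $\asymp\Delta\rho_l/K+\Delta\sigma_l$ for $l\ge k_1$. In particular, $S_{ij}\gtrsim K^{-3/2}+\sigma_j$. By Lemma 4(ii), the second term in (17) is therefore at least $-o(S_{ij})$.

Suppose first that $j>2k_1$. Then $S_{ij}\gtrsim\varepsilon^2+\sigma_j\gtrsim\varepsilon j/K$, and

$$T^y+T^\xi\lesssim k_0^{-1/2}+sj+sK(\varepsilon^2+\sigma_j)^2=o(S_{ij}).$$

Now let $j\le2k_1$. Put $\iota=1$ if $j\ge k_1$, and $\iota=0$ otherwise. Then

$$S_{ij}\gtrsim\frac{m^2\ell}{K^{3/2}}+\frac{\iota k_1}K,\qquad T^y\lesssim\frac{sm^2\ell^2}K+\frac{m^2}{K^2}+\frac\iota K=o(S_{ij}).$$

To bound $T^\xi$, we use Lemma 4(i) and $s\ell^2\le1$. Let $i_1\ge i_0$ be a large constant.

- If $i\ge i_1$ and $i/2\le j\le2i$, then $T^\xi\lesssim\nu_i^2\Omega_{ij}/\sqrt i$. For a suitable $i_1$, the second term in (17) absorbs $2T^\xi$.
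- Otherwise $|m|\gtrsim\ell$. From $\nu_l\le l^2/k_0^2$ we get $T^\xi\lesssim\ell^{7/2}k_0^{-4}=o(\ell^3K^{-3/2})=o(S_{ij})$.

This settles Case 3. Pairs with $i=0$ or $j=0$ never fall under the first item. For them we have shown

$$D_{ij}\gtrsim S_{ij},\qquad R_{ij}=o(S_{ij}). \tag{18}$$

*Case 4: $K/2<i<K$ and $j=K+k$ with $1\le k\le K$.* We use (15) with $l=K$. By (11) and Lemma 4(iii), its last term is

$$\lambda^2\langle G-\gamma_i,y_k-X\rangle=-\sigma_k\lambda^2\langle G-\gamma_i,X\rangle+O(\varepsilon^2\Omega_{iK}).$$

Both $\langle G,X\rangle$ and $\langle\gamma_i,\xi_i\rangle$ are $1+o(1)$, so $\lambda^2\langle G-\gamma_i,X\rangle=D_{iK}+o(1)$. With (16), (18) and $S_{0k}\gtrsim\sigma_k\ge\sigma_k\Omega_{iK}$, we conclude that

$$D_{ij}=(1-\sigma_k)D_{iK}+\lambda^2D_{0k}+o(\sigma_k+\Omega_{iK})\gtrsim\Omega_{iK}+S_{0k}.$$

On the other hand, $R_{ij}\le2R_{iK}+2R_{0k}=o(\Omega_{iK}+S_{0k})$.

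*Case 5: $i<k_1$ and $-K\le j<0$.* The construction for $j=-1$ and a shift of (16) for $j<-1$ give

$$D_{0j}\ge(1+\delta)R_{0j},\qquad D_{0j}\gtrsim s .$$

This settles $i=0$. For $i\ge1$ we use (15) with $l=0$. Since $x_j-x_0$ vanishes in block $1$ and $f_j\ge f_0$,

$$\langle g_0-g_i,x_j-x_0\rangle=\frac i{\sqrt K}\langle g_0,x_j-x_0\rangle\ge-\frac i{\sqrt K}D_{0j}.$$

Hence $D_{ij}\ge D_{i0}+(1-o(1))D_{0j}$. Young's inequality gives

$$R_{ij}\le(1+\tfrac\delta2)R_{0j}+(1+\tfrac2\delta)R_{i0}.$$

It remains to note that $R_{i0}=o(D_{i0}+D_{0j})$. For $i\ge2$ this follows from (18), and for $i=1$ from $R_{10}\lesssim k_0^{-4}=o(s)$. ∎

We apply [14, Theorem 4] to the indices $0,\dots,n$ and let $n\to\infty$. The interpolants share their value and gradient at $x_0$, and their gradients are $h$-Lipschitz. As in [7], the Arzelà–Ascoli theorem provides a limit $F_0$ that is $\mu$-strongly convex, has an $h$-Lipschitz gradient, and interpolates all data with $n\ge0$.

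### 6.5 Triggering the Restarts

We still have to end each cycle after exactly $K$ accepted steps. With $(\cdot)_+$ denoting the positive part, let

$$z=e'(t_K)-\frac X{2\|X\|^2},\qquad F(x)=F_0(x)+\frac L8\sum_{a=0}^{M-1}\langle x,U_az\rangle_+^2 .$$

Since $\|z\|^2\le2$ and $h=L/2$, the function $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient.

We first check that the added terms and their gradients vanish at all points $x_n$. For $u\ge0$,

$$\langle e(t_K-u),e'(t_K)\rangle=\int_0^\infty\varphi'(y)\big(\varphi(y-u)-\varphi(y+u)\big)\,dy\le0 .$$

Together with $\varphi\ge0$, this gives $\langle\xi_k,z\rangle\le0$ for $k\le K$. Furthermore, $\langle X,z\rangle=-\frac12$, and $-\langle G,z\rangle\asymp1/K$ by Lemma 4(iii). Hence $\langle\tilde X,z\rangle=-\frac12+O(\varepsilon^2)<0$. By (11), the sequence $\langle y_k,z\rangle$ increases to $\langle y_K,z\rangle=0$, so it is nonpositive as well.

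Thus AFSI, started at $x_0$, accepts $x_1,\dots,x_K$. Its next step $v$ has the component $\lambda\Delta\xi_{K+1}=e'(t_K)+o(1)$ in block $1$. Since the gradients of $F_0$ and of the other added terms are monotone,

$$\langle\nabla F(x_K+v),v\rangle\ge\langle g_K,v\rangle+\frac L4\lambda^2\langle\xi_{K+1},z\rangle_+\langle\Delta\xi_{K+1},z\rangle=\frac L8+o(1)>0 .$$

This step is discarded, and the method restarts at $x_K$. By scaling, all later cycles behave in the same way.

Since $x_n$, $g_n$ and $f_n$ tend to zero, we have $F^*=0$. Moreover, $\hat x^n=x_{n'}$ for some $n'\le n$, and therefore

$$F(\hat x^n)\ge f_n\ge\lambda^2\,\lambda^{2n/K}f_0 .$$

By (13) and $\frac{1+\delta}{1-\delta}<1+3\delta$, we have $\lambda^2\ge\frac12$ and $\lambda^{2/K}\ge1-(1+3\delta)s$ for small $s$. This proves Theorem 2. ∎

## 7 Conclusions and Future Work

On smooth strongly convex functions, AFSI with a fixed value of $\omega L\in(0,\frac32]$ needs of the order of $\kappa$ iterations per digit, rather than $\kappa^2$. The guarantee holds across restarts and has no prefactor. As $\kappa\to\infty$, the dimension-free worst case factor is $1-(1+o(1))\mu\omega$. Hence AFSI has the same order of complexity as gradient descent, and no analysis on this function class can give it the order $\sqrt\kappa$ of optimal methods.

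The exact rate for moderate condition numbers remains open. Our worst case functions also have a dimension that grows with $\kappa$, and they are far from typical imaging models. It would be interesting to identify structural assumptions that explain the much faster convergence observed in [15], and to extend the energy estimates to projected FSI schemes.
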